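# EXACT PARAMETER CONDITIONS AND ALMOST-EVERYWHERE RATES FOR EXPONENTIAL PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study global maximizers of exponential penalty functions for programs with continuous data, a compact feasible set and a growth bound on the objective. Among parameter sequences with exponent tending to infinity and shift tending to zero, we determine exactly those which give feasible, asymptotically optimal maximizers whenever the perturbation function is lower semi-continuous.

For the ordinary exponential, with effective shift tending to zero, we prove three further results without smoothness, convexity or a constraint qualification. For almost every right-hand side, the error in the objective has an explicit first-order expansion. The multiplier estimates converge, for every program and almost every right-hand side, if and only if the parameters satisfy a covering condition of Nagel–Stein type. For almost every right-hand side and linear perturbation of the objective, the whole sequence of maximizers converges faster than the square root of the parameter scale. For nonnegative shifts this rate is best possible.

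## I. Introduction

Let $f,g_1,\dots,g_m$ be continuous on $R^n$, and for $b\in R^m$ consider

$$(P_b)\qquad \max f(x)\quad\text{subject to}\quad g(x)\le b .$$

Evans and Gould [9] approach this program through global maximizers $x^k$ of

$$P_k(x)=f(x)-\sum_{j=1}^m\lambda_k(g_j(x)-b_j),\qquad \lambda_k(\xi)=\beta_k[h(\xi+\delta_k)]^{\alpha_k}.\tag{1.1}$$

Their main result, Theorem 3.3, assumes a compact feasible set, a growth bound and lower semi-continuity of the feasible-set mapping. Given positive $\beta_k,\delta_k\to0$, it provides exponents $\alpha_k$ for which the $x^k$ are feasible, their values tend to the optimum, and their cluster points are optimal. The exponents depend on the program. The theorem gives no rate, no convergence of the whole sequence, and no information on the multiplier estimates

$$y^k_j=\lambda_k'(g_j(x^k)-b_j).$$

Later work obtained conclusions of these kinds for linear programs [7], for convex programs [1], [2], and for smooth programs satisfying regularity and second-order conditions [6]. Here we obtain them for merely continuous data, outside a null set of right-hand sides and linear perturbations.

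As an illustration, take $h=\exp$ and

$$\alpha_k=k!,\qquad \beta_k=1/\alpha_k,\qquad \delta_k=2(\log\alpha_k)/\alpha_k .\tag{1.2}$$

Write $v(b)$ for the optimal value. Under the compactness and growth assumptions of Section II, this one sequence has the following properties.

1. Wherever $v$ is lower semi-continuous, $x^k$ is strictly feasible for large $k$ and $f(x^k)\to v(b)$.
2. For almost every $b$, we have $y^k\to\nabla v(b)$ and $[v(b)-f(x^k)]/\delta_k\to\sum_j\partial_jv(b)$.
3. For almost every $(b,c)$, the program with objective $f(x)+c\cdot x$ has a unique solution $x^*$, and its penalty maximizers satisfy $|x^k-x^*|=o(\sqrt{\delta_k})$.

Theorems 3.1 and 4.5 give necessary and sufficient conditions on the parameters for property 1 and for the multiplier convergence in property 2. In particular, the latter becomes false if $k!$ is replaced by $2^k$, even for data of class $C^{n-1}$. Theorem 5.3 shows that the rate in property 3 cannot be improved.

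Our notation is as follows:

a) $S_b=\{x:g(x)\le b\}$ and $I_b=\{x:g_j(x)<b_j\text{ for all }j\}$;

b) $v(b)=\sup\{f(x):x\in S_b\}$ is the perturbation function ($f_{sup}$ in [9]), with $\sup\emptyset=-\infty$;

c) $U$ is the interior of $\{b:S_b\text{ is nonempty and compact}\}$;

d) $e=(1,\dots,1)$, and $Q(z,\rho)$ is the open cube with center $z$ and half-side $\rho$;

e) $|\mu|$ is the total variation of a vector measure $\mu$, and $0\log0=0$.

## II. Exponential Penalties and the Perturbation Function

As in [9], $h$ is continuous, strictly increasing and unbounded above, with $h(0)=1$. We use three assumptions.

A-1. $\alpha_k\ge1$, $\beta_k>0$, $\delta_k\ge0$, $\alpha_k\to\infty$ and $\delta_k\to0$.

A-2. $S_b$ is nonempty and compact, and $h(g_j(x)-b_j)>0$ for all $x$ and $j$.

A-3. There are $M,a>0$ such that $f(x)\le M\,[\max\{1,\max_jh(g_j(x)-b_j)\}]^a$ on $R^n$.

Assumption A-1 is always in force. We call $b$ *admissible* if A-2 and A-3 hold. The growth assumption of [9] implies A-3. Statements about $x^k$ refer to an arbitrary choice of global maximizers.

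Since $\lambda_k$ is increasing, comparison with the points of $S_z$ gives

$$P_k(x^k)\ \ge\ v(z)-\sum_j\lambda_k(z_j-b_j)\qquad\text{whenever }S_z\ne\emptyset.\tag{2.1}$$

We also need the following facts.

a. Almost every admissible $b$ lies in $U$. Indeed, the sets $\{b:S_b\ne\emptyset\}$ and $\{b:S_b\text{ is unbounded}\}$ are closed under increasing $b$. The boundary of each therefore meets every line parallel to $e$ at most once, and so is null.

b. On $U$ the function $v$ is finite, nondecreasing, locally bounded and, by compactness, upper semi-continuous. Its distributional partial derivatives are nonnegative, hence are Radon measures.

c. A finite function on an open set which is nondecreasing in each variable is Fréchet differentiable almost everywhere [4].

The next lemma turns information about the measure $Dv$ into pointwise information about $v$.

LEMMA 2.1: Let $Q=Q(0,R+1)\subset R^m$, and let $W\subset R^n$ be an open cube. Let $\varphi(u,w)$ be a bounded Borel function on $Q\times W$, nondecreasing in $u$. For $y\in R^m$, $u\in Q(0,R)$ and $0<\varepsilon<1$,

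$$\int_W|\varphi(u,w)-\varphi(0,w)-y\cdot u|\,dw\le 2\varepsilon|y|_1\operatorname{vol}W+C\varepsilon^{-m}\,|D_u\varphi-y\,du\,dw|(Q\times W),$$

where $C$ depends only on $m$ and $R$. If the variable $w$ is absent, the same holds without the integral and with $\operatorname{vol}W=1$.

PROOF: Put $\psi=\varphi-y\cdot u$, and let $\bar\psi(w)$ be its mean over $Q$. Poincaré's inequality in $u$, integrated over $w$ and extended from smooth functions by mollification, gives

$$\iint_{Q\times W}|\psi-\bar\psi|\le C\,|D_u\psi|(Q\times W).$$

If $u\le u'\le u+\varepsilon e$, monotonicity gives $\psi(u,w)\le\psi(u',w)+\varepsilon|y|_1$. Average this over $u'$, and argue in the same way with $u-\varepsilon e\le u'\le u$. We obtain

$$|\psi(u,w)-\bar\psi(w)|\le\varepsilon|y|_1+\varepsilon^{-m}\int_Q|\psi(u',w)-\bar\psi(w)|\,du'.$$

Apply this at $u$ and at $0$, and integrate over $w$. Q.E.D.

## III. Feasible Maximizers

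Fix $t_0>0$ with $h(-t_0)>0$, and consider the condition

C-1. $\lambda_k(0)\to\infty$, and $\lambda_k(-t)\to0$ for each $t\in(0,t_0]$.

THEOREM 3.1:

i) Suppose C-1 holds, $b$ is admissible and $I_b\neq\emptyset$. For large $k$, maximizers of $P_k$ exist and all belong to $I_b$. Moreover, $f(x^k)\to v(b)$ if and only if $v$ is lower semi-continuous at $b$. In that case all cluster points of $\{x^k\}$ are optimal.

ii) Suppose C-1 fails. Then there is a program satisfying the hypotheses of [9, Theorem 3.3] for which either infinitely many $P_k$ have no feasible maximizer, or $f(x^k)\not\to v(b)$.

PROOF: We may take $b=0$.

i) Let $H=\sup_kh(\delta_k)$. If $x\notin I_0$, then $\xi=\max_jg_j(x)\ge0$, and for $\alpha_k\ge a$,

$$\lambda_k(\xi)=\lambda_k(0)\Big[\frac{h(\xi+\delta_k)}{h(\delta_k)}\Big]^{\alpha_k}\ge\lambda_k(0)H^{-a}h(\xi)^a .$$

Thus $P_k(x)\le(M-\lambda_k(0)H^{-a})h(\xi)^a$, which tends to $-\infty$ uniformly outside $I_0$. For each $x\in I_0$ we have $P_k(x)\to f(x)$. So for large $k$ the maximum over the compact set $S_0$ is global, and every maximizer lies in $I_0$.

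Since $f(x^k)\ge P_k(x^k)\ge P_k(x)$ for all $x\in I_0$,

$$f(x^k)\to\sup_{I_0}f=\lim_{t\downarrow0}v(-te)=\liminf_{z\to0}v(z).$$

The remaining assertions follow.

ii) Take $n=m=1$. If $\lambda_k(0)\le A$ along a subsequence, let

$$g(x)=t_0(x^2-1)\exp(-x^2),\qquad f(x)=(A+1)\min\{1,\max(x^2-1,0)\}.$$

On $S_0=[-1,1]$ we have $P_k<0$. Along the subsequence, $P_k(x)\to A+1-\lambda_k(0)\ge1$ as $x\to\infty$, so no maximizer is feasible.

Otherwise, for some $t\in(0,t_0]$, the numbers $\lambda_k(-t)$ stay away from zero along a subsequence. By A-1, $\lambda_k(-t/2)/\lambda_k(-t)\to\infty$, so $\lambda_k(-t/2)-\lambda_k(-t)\to\infty$ along that subsequence. Let $g(x)=x^2-t$ and $f=\min(g,1)$. Comparison with $x=0$ gives $f(x^k)<-t/2$ infinitely often, whereas $v(0)=0$.

In both programs $S_0$ is the closure of $I_0$, and $f/h(g)$ is bounded. Q.E.D.

Given positive $\beta_k,\delta_k\to0$, condition C-1 holds as soon as $\beta_kh(\delta_k)^{\alpha_k}\to\infty$. Apart from finitely many $k$, the conclusion of [9, Theorem 3.3] therefore holds with exponents that do not depend on the program.

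## IV. Values and Multiplier Estimates

From now on $h=\exp$. Put

$$r_k=1/\alpha_k,\qquad \tau_k=\delta_k+r_k\log(\alpha_k\beta_k),\qquad\sigma_k=r_k+|\tau_k|,\qquad b^k=b-\tau_ke .$$

Then

$$\lambda_k(\xi)=r_k\exp\frac{\xi+\tau_k}{r_k},\qquad y_j^k=\exp\frac{g_j(x^k)-b_j^k}{r_k}.$$

**Throughout Sections IV and V we assume that the effective shift $\tau_k$ tends to zero.** This covers the usual choice $\beta_k=1/\alpha_k$, $\delta_k=0$. It also covers every sequence satisfying C-1, which now reads

$$\tau_k\to0,\qquad \alpha_k\tau_k-\log\alpha_k\to\infty.\tag{4.1}$$

The estimate $y^k$ measures the slope of $v$ in a window of width about $r_k$ around $b^k$. Under (4.1), the distance from this window to $b$ is much larger than its width. Differentiability of $v$ at $b$ then does not control $y^k$, and this is the main difficulty below.

LEMMA 4.1: If $b\in U$ is admissible, then maximizers exist for large $k$, and $\limsup_k g_j(x^k)\le b_j$ for each $j$.

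PROOF: Take any $\eta>0$ with $b\pm\eta e\in U$. A point of $S_{b-\eta e}$ shows that $\sup P_k$ is bounded below. If $\xi=\max_j(g_j(x)-b_j)\ge\eta$, then for large $k$, independently of $x$,

$$\lambda_k(\xi)\ge r_k\exp(\alpha_k\xi/2)\ge r_k\exp\big((\alpha_k/2-a)\eta\big)\exp(a\xi).$$

The coefficient of $\exp(a\xi)$ tends to infinity. By A-3, $P_k\to-\infty$ uniformly outside the compact set $S_{b+\eta e}$. Since $\eta$ can be arbitrarily small, both assertions follow. Q.E.D.

LEMMA 4.2: Let $b\in U$ be admissible and let $y\in R^m$. Suppose that for every sequence $\rho_k\to0$ with $\rho_k\ge r_k$,

$$\frac{v(b^k+\rho_ku)-v(b^k)}{\rho_k}\to y\cdot u\quad\text{uniformly for bounded }u.\tag{4.2}$$

Then $y^k\to y$, and $f(x^k)=v(b^k)+r_k\sum_jy_j\log y_j+o(r_k)$.

PROOF: Monotonicity gives $y\ge0$. Define

$$v_k(u)=\frac{v(b^k+r_ku)-v(b^k)}{r_k},\qquad u^k=\frac{g(x^k)-b^k}{r_k},\qquad\phi_k=\frac{f(x^k)-v(b^k)}{r_k}.$$

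Then $y_j^k=\exp u^k_j$, and

$$\phi_k\le v_k(u')\quad\text{whenever }u'\ge u^k.\tag{4.3}$$

For each fixed $u$ and large $k$, (2.1) gives

$$\phi_k-\sum_jy^k_j\ge v_k(u)-\sum_j\exp u_j .\tag{4.4}$$

Let $s_k=\max\{1,u_1^k,\dots,u_m^k\}$. By Lemma 4.1, $\rho_k=r_ks_k\to0$, so (4.2) gives $v_k(s_ke)\le Cs_k$. Now (4.3), and (4.4) with $u=0$, imply $\sum_j\exp u_j^k\le m+Cs_k$. Hence $s_k$ and $y^k$ are bounded.

Consider any subsequence along which $y^k\to\bar y$. Use (4.3) with $u'_j=\max(u^k_j,-R)$, let $k\to\infty$, and then let $R\to\infty$. This gives

$$\limsup\phi_k\le\sum_jy_j\log\bar y_j,$$

where terms with $y_j=0$ are zero. Passing to the limit in (4.4) and taking the supremum over $u$ gives

$$\liminf\phi_k\ge\sum_j\bar y_j+\sum_j(y_j\log y_j-y_j).$$

The function $t\mapsto y_j\log t-t$ has its unique maximum on $[0,\infty)$ at $t=y_j$. The two inequalities therefore force $\bar y=y$ and $\phi_k\to\sum_jy_j\log y_j$. Q.E.D.

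The objective values require no further condition on the parameters.

THEOREM 4.3: Let $b\in U$ be admissible, and let $v$ be differentiable at $b$ with gradient $y$. (This covers almost every admissible $b$.) Then

i) $f(x^k)=v(b)-\tau_k\sum_jy_j+r_k\sum_jy_j\log y_j+o(\sigma_k)$;

ii) $g(x^k)\le b+C\sigma_ke$ for some $C$ and all large $k$;

iii) if $\alpha_k\tau_k\to+\infty$, then $x^k\in I_b$ for large $k$.

PROOF: Let $d_k=\max\{0,\max_j(g_j(x^k)-b^k_j)\}$. By Lemma 4.1, $d_k\to0$. By (2.1),

$$v(b^k)-mr_k\le P_k(x^k)\le f(x^k)\le v(b^k+d_ke).\tag{4.5}$$

If $d_k>0$, then $f(x^k)-P_k(x^k)\ge r_k\exp(d_k/r_k)\ge d_k^2/(2r_k)$. By differentiability, the extreme members of (4.5) differ by $O(\sigma_k+d_k)$. Consequently

$$d_k^2\le Cr_k(\sigma_k+d_k).\tag{4.6}$$

Thus $d_k=O(\sigma_k)$, which proves ii).

For i), it suffices to treat subsequences along which $|\tau_k|/r_k$ is bounded or tends to infinity. In the first case differentiability implies (4.2), and Lemma 4.2 applies. In the second case $r_k=o(\sigma_k)$, so (4.6) gives $d_k=o(\sigma_k)$. Both extreme members of (4.5) then equal $v(b)-\tau_k\sum_jy_j+o(\sigma_k)$, and i) follows.

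Under the hypothesis of iii) we are in the second case, and $g_j(x^k)-b_j\le-\tau_k+d_k<0$ for large $k$. Q.E.D.

For the multipliers, consider the condition

C-2. There is an integer $K$ such that, for every $r>0$, the set $T(r)=\{\tau_k:r_k\le r\}$ can be covered by $K$ intervals of length $r$.

This is a form of the condition of Nagel and Stein [13] on approach regions for boundary limits. Inequality (4.7) below is a version of their maximal inequality, and we prove it by a covering argument in the manner of Sueiro [17].

LEMMA 4.4: If C-2 holds, then (4.2) holds with $y=\nabla v(b)$ for almost every $b\in U$.

PROOF: For a finite positive measure $\nu$ on $R^m$, put

$$\nu^*(b)=\sup_k\ \sup_{\rho\ge r_k}\rho^{-m}\nu\big(Q(b-\tau_ke,\rho)\big).$$

We claim that, in outer measure,

$$\operatorname{vol}\{\nu^*>s\}\le 8^mK\,\nu(R^m)/s\qquad(s>0).\tag{4.7}$$

For each $b$ in this set, choose a cube $Q(b-\tau_ke,\rho)$ with $\rho\ge r_k$ and mass greater than $s\rho^m$. These cubes have bounded size. Vitali's covering lemma selects disjoint cubes $Q(z^i,\rho_i)$ among them so that every original cube meets a selected one with $\rho\le2\rho_i$.

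For such a pair, $b-\tau_ke\in Q(z^i,3\rho_i)$ and $\tau_k\in T(2\rho_i)$. By C-2, $b$ lies in one of $K$ cubes of side $8\rho_i$ which depend only on $i$. Since $\sum_i\rho_i^m\le\nu(R^m)/s$, (4.7) follows.

Now fix an open cube $Q_0$ with closure in $U$. Let $\mu=p\,dz+\mu^{\rm sing}$ be the Lebesgue decomposition of $Dv$ restricted to $Q_0$. For $b\in Q_0$, set

$$\Omega(b)=\limsup_{k\to\infty,\ \rho\to0,\ \rho\ge r_k}\rho^{-m}\,|\mu-p(b)\,dz|\big(Q(b-\tau_ke,\rho)\big).$$

Given $\varepsilon>0$, choose a continuous compactly supported $\tilde p$ and a compact null set $Z$ such that

$$\nu=|p-\tilde p|\,dz+1_{R^m\setminus Z}\,|\mu^{\rm sing}|$$

has mass less than $\varepsilon$. The cubes in the definition of $\Omega(b)$ shrink to $b$. Hence for $b\notin Z$,

$$\Omega(b)\le\nu^*(b)+2^m|p(b)-\tilde p(b)|.$$

By (4.7) and Chebyshev's inequality, $\{\Omega>2s\}$ has outer measure at most $(8^mK+2^m)\varepsilon/s$. Therefore $\Omega=0$ almost everywhere.

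Where $\Omega(b)=0$, apply Lemma 2.1, without $w$, to $\varphi(u)=[v(b^k+\rho_ku)-v(b^k)]/\rho_k$ and $y=p(b)$. The variation appearing in that lemma is

$$\rho_k^{-m}\,|\mu-p(b)\,dz|\big(Q(b^k,(R+1)\rho_k)\big),$$

which tends to zero. This proves (4.2) with $y=p(b)$. The same argument with every $\tau_k$ replaced by $0$ shows that $p=\nabla v$ almost everywhere in $Q_0$. Countably many such cubes cover $U$. Q.E.D.

THEOREM 4.5:

i) If C-2 holds, then for every program and almost every admissible $b$,

$$y^k\to y=\nabla v(b),\qquad f(x^k)=v(b-\tau_ke)+r_k\sum_jy_j\log y_j+o(r_k).$$

ii) Suppose C-2 fails, and let $\varepsilon>0$ and $n\ge1$. There is a program on $R^n$ with one constraint such that every $b\in(0,1)$ is admissible, and $\{y^k\}$ diverges for all $b\in(0,1)$ outside a set of measure less than $\varepsilon$. Its data are Lipschitz if $n=1$, and of class $C^{n-1}$ if $n\ge2$.

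PROOF: Part i) follows from Lemmas 4.2 and 4.4. We prove ii) in three steps.

*Step 1: a small set containing many windows.* Let $N\ge3$, and choose $k_0\ge N$ with $|\tau_k|\le1$ for $k\ge k_0$. Since C-2 fails, some $T(r)$ cannot be covered by $2(N+k_0)$ intervals of length $r$. It then contains $N+k_0$ points at mutual distances at least $r$. Keep $N$ of these points $\tau_k$, with $k\ge k_0$ and $r_k\le r$. Since $(N-1)r\le2$, we have $r\le1$ and $Nr\le3$.

Let $A\subset[-1,2)$ be the union of the corresponding intervals $[\tau_k,\tau_k+r)$. Its measure is $Nr$. Choose $J=\lceil4/(r\sqrt N)\rceil$ independent uniform points $z_l$ in $[-2,2]$. A given $b\in(0,1)$ lies in none of the sets $z_l+A$ with probability

$$(1-Nr/4)^J\le\exp(-\sqrt N).$$

We can therefore fix the $z_l$ so that these sets cover $(0,1)$ up to measure $\exp(-\sqrt N)$.

The set $E_N=\bigcup_l[z_l,z_l+2r]$ has measure at most $2rJ\le14/\sqrt N$. For each covered $b$ there is $k\ge N$ with $[b^k,b^k+r_k]\subset E_N$.

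Let $E$ be the union of the $E_N$ over an infinite sequence of values of $N$ with $\sum(14/\sqrt N+\exp(-\sqrt N))<\varepsilon$. Outside a subset of $(0,1)$ of measure less than $\varepsilon$, we then have

$$b\notin E,\qquad [b^k,b^k+r_k]\subset E\ \text{ for infinitely many }k.\tag{4.8}$$

*Step 2: the case $n=1$.* Let $F(s)=\int_0^s(1+1_E)$, $g(x)=|x|$ and $f(x)=F(|x|)$. Every $b>0$ is admissible, and $v(b)=F(b)$. As a function of $s=|x|$, the penalty function is locally absolutely continuous, with derivative

$$1+1_E(s)-\exp\big((s-b^k)/r_k\big).$$

For the large indices in (4.8), this derivative is positive for $s<b^k+r_k\log2$ and negative for larger $s$. Hence $y^k=2$ infinitely often.

On the other hand, choose $k_1<k_2<\cdots$ with $|\tau_l|\le r_{k_i}$ for all $l\ge k_{i+1}$. This subsequence satisfies C-2 with $K=3$, because at most one point of its set $T(r)$ lies outside $[-r,r]$. By i), $y^{k_i}\to F'(b)=1$ for almost every $b\in(0,1)\setminus E$. Thus $\{y^k\}$ diverges for almost every $b$ satisfying (4.8).

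*Step 3: the case $n\ge2$.* We use the idea of Whitney's example [19]. Fix $q\in(n-1,n)$ and put $\theta=2^{-n/q}<1/2$. Let $\Gamma$ be the compact set of sums $\sum_{i\ge1}\theta^i\omega_i$ with $\omega_i\in\{0,1\}^n$. Reading $\omega_i$ as a binary integer $[\omega_i]$, define

$$\gamma\Big(\sum_i\theta^i\omega_i\Big)=2\sum_i2^{-ni}[\omega_i].$$

Then $\gamma(\Gamma)=[0,2]$. If two sequences first differ at place $i$, their points are at least $\theta^i(1-2\theta)/(1-\theta)$ apart, and their $\gamma$-values differ by at most $2^{n+1}\theta^{qi}$. So both $\psi=\gamma$ and $\psi=F\circ\gamma$ satisfy $|\psi(x)-\psi(x')|\le C|x-x'|^q$ on $\Gamma$.

Apply Whitney's extension theorem [16, Ch. VI, Theorem 4], prescribing zero derivatives of orders $1,\dots,n-1$. Each $\psi$ has a bounded $C^{n-1}$ extension $\tilde\psi$ with

$$|\tilde\psi(x)-\psi(x')|\le C'|x-x'|^q\qquad(x\in R^n,\ x'\in\Gamma).$$

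Let $\Delta$ be a regularized distance to $\Gamma$ [16, Ch. VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,\Gamma)$, is smooth off $\Gamma$, and has derivatives of order $l$ bounded by $C_l\Delta^{1-l}$. Hence $\Delta^q\in C^{n-1}$. For a large constant $B$, put

$$g=\tilde\gamma+B\Delta^q,\qquad f=\widetilde{F\circ\gamma}-B\Delta^q .$$

Then $g\to\infty$ at infinity and $f$ is bounded above, so every $b\in(0,1)$ is admissible. If $x\notin\Gamma$ and $x'$ is a nearest point of $\Gamma$, then $g(x)>g(x')$ and $f(x)<f(x')$. Thus all maximizers lie in $\Gamma$, and $v=F$ on $[0,2]$. Step 2 now applies with $s=\gamma(x)$. Q.E.D.

The next result shows that C-1 and C-2 are compatible, but only at some cost.

COROLLARY 4.6: The parameters (1.2) satisfy C-1 and C-2. If any parameters with $\alpha_k$ nondecreasing satisfy both conditions, then $\liminf\tau_{k+1}/\tau_k=0$.

PROOF: For (1.2) we have $\tau_k=\delta_k$, and (4.1) is immediate. Since $2\log l!\le l(l-1)$, we have $\tau_l\le1/(l-2)!$ for $l\ge2$. If $k$ is the first index with $r_k\le r$, it follows that $T(r)\subset\{\tau_k,\tau_{k+1}\}\cup[0,r]$. This proves C-2.

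For the second assertion, (4.1) gives $\tau_k/r_k\to\infty$. Suppose $\tau_{l+1}\ge\theta\tau_l$ for all large $l$, where $0<\theta<1/2$. For large $k$ and $0<s\le\tau_k$, the first $l\ge k$ with $\tau_l\le s$ gives a point of $T(r_k)$ in $[\theta s,s]$. Taking $s=\theta^{2i}\tau_k$ for $i=0,\dots,K$ produces $K+1$ points at mutual distances at least $\theta^{2K}\tau_k$. For large $k$ this exceeds $r_k$, contrary to C-2. Q.E.D.

## V. Convergence of the Whole Sequence

Perturbing $b$ alone cannot make every sequence of maximizers converge, as the example $f=g=x^2$ shows. We therefore consider the objectives $f_c(x)=f(x)+c\cdot x$, and put

$$V(b,c)=\max\{f_c(x):x\in S_b\},\qquad (b,c)\in U\times R^n .$$

This function is locally bounded, upper semi-continuous, nondecreasing in $b$ and convex in $c$. For $m=1$, the next lemma is essentially Krylov's parabolic version of Alexandrov's theorem [11].

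LEMMA 5.1: For almost every $(b,c)\in U\times R^n$, the maximum defining $V(b,c)$ is attained at a unique point $x^*$. Moreover, there are $y\in R^m$ and $L>0$ such that the functions

$$V_\rho(u,w)=\rho^{-2}\big[V(b+\rho^2u,c+\rho w)-V(b,c)-\rho\,x^*\cdot w\big]$$

satisfy, on each bounded set of $(u,w)$,

i) $0\le V_\rho(0,w)\le L|w|^2$ for small $\rho$;

ii) $V_\rho(u,w)-V_\rho(0,w)-y\cdot u\to0$ uniformly as $\rho\downarrow0$.

PROOF: By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. So for each $b$ and almost every $c$,

$$\limsup_{w\to0}|w|^{-2}\big[V(b,c+w)+V(b,c-w)-2V(b,c)\big]<\infty .\tag{5.1}$$

The upper limit may be taken over rational $w$, so (5.1) defines a Borel set. By Fubini's theorem it holds for almost every $(b,c)$.

Every optimal $x^*$ is a subgradient of $V(b,\cdot)$ at $c$. Hence (5.1) gives $0\le V(b,c+w)-V(b,c)-x^*\cdot w\le L|w|^2$ for small $w$. This proves i), and shows that $x^*=\nabla_cV(b,c)$ is unique.

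The boxes $Q(b,\rho^2)\times Q(c,\rho)$ are the balls of a metric for which Lebesgue measure is doubling. Lebesgue's differentiation theorem for these balls applies to the Radon measure $D_bV$. For almost every $(b,c)$ it gives a vector $y$ with

$$|D_bV-y\,db\,dc|\big(Q(b,\rho^2)\times Q(c,\rho)\big)=o(\rho^{2m+n}).$$

After rescaling, $|D_uV_\rho-y\,du\,dw|$ tends to zero on bounded sets.

Suppose ii) fails along $\rho_i\to0$ and bounded $(u^i,w^i)$. By i) and convexity, we may assume that $V_{\rho_i}(0,\cdot)$ converges locally uniformly to a function $\psi$ [14, Theorem 10.9]. By Lemma 2.1, the convex functions $V_{\rho_i}(u^i,\cdot)-y\cdot u^i$ converge to $\psi$ in $L^1_{loc}$, hence almost everywhere along a subsequence. Finite convex functions which converge to finite limits on a dense set converge locally uniformly [14, Theorem 10.8]. This is a contradiction. Q.E.D.

THEOREM 5.2: There is a null set of pairs $(b,c)$, independent of the penalty parameters, outside which the following holds. If $b$ is admissible for the objective $f_c$, then that program has a unique solution $x^*$, and its penalty maximizers satisfy

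$$|x^k-x^*|=o(\sqrt{\sigma_k}).$$

PROOF: We may assume that $b\in U$ and that Lemma 5.1 applies. Taking $w=0$ in that lemma shows that $V(\cdot,c)$ is differentiable at $b$.

Fix $R\ge1$ and define $z_j^k=\max\{g_j(x^k),\,b_j-R\sigma_k\}$. By Theorem 4.3 ii), $z^k=b+\sigma_ku^k$ with $u^k$ bounded. Since $\lambda_k(-R\sigma_k)\le\sigma_k\exp(-R)$, inequality (2.1) gives

$$f_c(x^k)\ge V(z^k,c)-m\sigma_k\exp(-R).$$

Put $\rho=\sqrt{\sigma_k}$. Since $x^k\in S_{z^k}$, we also have $V(z^k,c+\rho w)\ge f_c(x^k)+\rho\,w\cdot x^k$. Combining these inequalities with Lemma 5.1 gives, uniformly for $|w|\le1$,

$$\frac{w\cdot(x^k-x^*)}{\rho}\le V_\rho(u^k,w)-V_\rho(u^k,0)+m\exp(-R)\le L|w|^2+m\exp(-R)+o(1).$$

Take $w$ of length $\eta\le1$ in the direction of $x^k-x^*$. Then

$$\limsup_k\frac{|x^k-x^*|}{\sqrt{\sigma_k}}\le L\eta+\frac{m\exp(-R)}{\eta}.$$

Let $R\to\infty$ and then $\eta\to0$. Q.E.D.

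THEOREM 5.3: Suppose $\tau_k\ge0$ for large $k$, and let $\varepsilon_k>0$ tend to zero. There is a program with $n=2$, $m=1$ and $C^1$ data such that, for almost every $(b,c)$ near the origin, $b$ is admissible for $f_c$, the solution $x^*$ is unique, and

$$\limsup_k\frac{|x^k-x^*|}{\varepsilon_k\sqrt{\sigma_k}}=\infty .$$

PROOF: Let $a_i=2^{-i-4}$ for $i\ge1$, so that $\sum a_i=1/16$. Choose $k_1<k_2<\cdots$ such that, with $t_i=\sigma_{k_i}\le1$,

$$\varepsilon_{k_i}\le a_i/i,\qquad\sqrt{t_{i+1}/t_i}\le a_{i+1}/(i+1),\qquad r_{k_i}/t_i\text{ converges}.$$

Write $x=(s,z)$ and define

$$\Psi(s,z)=\sum_ia_it_i\sin\Big(\frac s{t_i}+\frac z{\sqrt{t_i}}\Big),\qquad f=\frac s4-\frac{z^2}2+\Psi,\qquad g=s+\operatorname{dist}\big(x,[-2,2]^2\big)^2 .$$

These functions are $C^1$. Both partial derivatives of $\Psi$ are bounded by $1/16$, and $\Psi_z$ is Lipschitz in $z$ with constant $1/16$.

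Let $|b|<1$ and $|c_1|,|c_2|<1/16$. Then $b$ is admissible, $f_c$ is strongly concave in $z$, and $1/8\le\partial_sf_c\le3/8$.

First replace $g$ by the smaller function $s$. The unique solution is then $(b,z^*)$, where $z^*=c_2+\Psi_z(b,z^*)$. Penalty maximizers exist and satisfy

$$s^k=b-\tau_k+r_k\log\partial_sf_c(x^k),\qquad z^k=c_2+\Psi_z(s^k,z^k).$$

For large $k$ all these points lie in $[-2,2]^2$, where $g=s$. They are therefore also the solution and the maximizers for the original $g$.

Put $D_k=\Psi_z(s^k,z^*)-\Psi_z(b,z^*)$. Subtracting the equations for $z^k$ and $z^*$ gives

$$\tfrac12|D_k|\le|z^k-z^*|\le2|D_k| .$$

In particular $x^k\to x^*$. For large $i$, the number $\chi_i=(s^{k_i}-b)/t_i$ is a convex combination of $-1$ and $\log\partial_sf_c(x^{k_i})$. Hence $\chi_i\in[-3,-1/2]$, and $\chi_i$ tends to a limit $\chi$ which is continuous in $(b,c)$.

In the series for $D_{k_i}$, the terms of index less than $i$ total at most $t_i/\sqrt{t_{i-1}}$ in absolute value. Those of index greater than $i$ total at most $\sqrt{t_{i+1}}$. Both bounds are at most $a_i\sqrt{t_i}/i$. Therefore

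$$\frac{D_{k_i}}{a_i\sqrt{t_i}}=-2\sin\frac\chi2\,\sin\Big(\frac b{t_i}+\frac{z^*}{\sqrt{t_i}}+\frac\chi2\Big)+o(1),\tag{5.2}$$

and $\sin(\chi/2)\neq0$.

Fix $b$ and $c_1$. The map $c_2\mapsto z^*$ is bi-Lipschitz, so we may use $z^*$ as the variable. Let $Z$ be the set of $z^*$ on which the second sine in (5.2) tends to zero. The integral of its square over $Z$ tends to zero by dominated convergence, and to $\frac12\operatorname{vol}Z$ by the Riemann–Lebesgue lemma. Thus $Z$ is null.

By Fubini's theorem, $\limsup_i|z^{k_i}-z^*|/(a_i\sqrt{t_i})>0$ for almost every $(b,c)$ in the box considered. Since $a_i\ge i\,\varepsilon_{k_i}$, the theorem follows. Q.E.D.

## VI. Relationship to Earlier Results

The sufficiency argument in Theorem 3.1 is of the classical barrier type [9], [10]. Murphy [12] also studied eventual feasibility and rates for a class of exponential penalties. Theorem 3.1 serves here to identify exactly which parameters are available, and the principal contributions are Theorems 4.5, 5.2 and 5.3.

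The expression $\sum y_j\log y_j$ is familiar from the duality between exponential penalties and entropy in linear and convex programming [2], [7], [18]. For nonconvex programs, Dolgopolik [8] relates convergence of augmented Lagrangian methods to a zero duality gap and to the existence of optimal dual solutions. Theorem 4.5 assumes no such dual solution. The use of monotonicity of $v$ to obtain good behavior for almost every right-hand side goes back at least to Clarke's work on calmness [5].

Spingarn and Rockafellar [15] used Sard's theorem to show that regularity and second-order conditions hold for almost every $(b,c)$ when the data are sufficiently smooth. Their approach shows that the smoothness in Theorem 4.5 ii) is the highest possible integer order. Indeed, suppose $f\in C^1$ and $g\in C^n$. For almost every $b$, the active gradients are then independent at every feasible point. Stationarity of $x^k$ makes $y^k$ bounded, and each cluster point $\bar y$ is a Kuhn–Tucker multiplier at an optimal solution. The implicit function theorem gives $v(b+u)\ge v(b)+\bar y\cdot u+o(|u|)$, so $\bar y=\nabla v(b)$ wherever this gradient exists. Thus C-2 is unnecessary for $C^n$ data, while it is necessary for $C^{n-1}$ data.

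The dichotomy behind C-2 is known for linear averages, through Nagel and Stein [13] and Bellow, Jones and Rosenblatt [3]. The random translates in Step 1 of Theorem 4.5 are a standard device of that subject. To our knowledge, the condition has not previously been connected with penalty methods.

Sections IV and V concern only $h=\exp$, and all our results concern global maximizers. At a prescribed right-hand side, Theorems 3.1 and 4.3 apply under their stated hypotheses. Theorems 4.5 i) and 5.2 allow an exceptional null set, which may contain that right-hand side.
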